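# Detecting Open Set Label Shift: How Much Out-of-Distribution Reference Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye et al. estimate open set label shift with a frozen classifier, a frozen out-of-distribution (OOD) detector, and an OOD reference sample that enters through a single average. We determine what the reference is worth for *detecting* a shift of $\ell_1$ size $\epsilon$ among $K$ in-distribution (ID) classes. We assume a class-uniform source sample at least as large as the target sample, a target that is at least half ID, an accurate and balanced classifier, and equal mean detector response across ID classes. The detector need not be calibrated, and its mean response on OOD data is at most a known $\eta$. We bound the smallest detectable $\epsilon^2$ from above and below for all target sizes $n$ and reference sizes $m$. For large $K$ the bounds agree up to constants, apart from a factor $\log^4K$ in the term that describes ignoring the reference. They reveal two effects. First, the exponent of $K$ in the required target size can jump as $\eta$ crosses the order $\epsilon^2$. Second, there is a range of parameters in which the required target size is proportional to $m^{-4}$.

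## 1. Introduction

A deployed classifier may meet known classes in new proportions, together with inputs that belong to none of them. An OOD input that passes the detector is assigned to a known class, so the second change can imitate or conceal the first.

**Open Set Label Shift (OSLS):** Ye et al. [1] divide this problem into detection, estimation and correction, and study the last two. Their EM estimator assumes that the detector outputs a posterior probability. For the target ID ratio they remove this assumption, requiring only that the detector's mean response be equal across ID classes and different on OOD data [1, Sec. 4.4]. The resulting error bound does not depend on $K$. Since only the mean detector response on the reference is used, they propose replacing the reference by noisy source images [1, Sec. 4.5].

**The role of the reference:** Can such a small reference also support conclusions about the ID label distribution when the detector is uncalibrated? We study the weakest conclusion, namely that this distribution has changed. A lower bound for detection also applies to estimation, since an accurate estimator yields a test.

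**Contributions:** Under Assumption 3.2 below, we prove the following.

- We give tests for every target size $n$, reference size $m$ and leakage bound $\eta\le1/3$ (Theorem 4.4).
- We prove a matching lower bound for large $K$, up to a factor $\log^4K$ in one term. It holds even when the ID classifier is perfect and the source distribution is known (Theorem 5.1).
- For fixed small $\epsilon$, fixed $\eta$, and $m=K^\mu$ with $1/2<\mu<2/3$, the required target size has order $K^{1-\mu/2}$ if $\eta/\epsilon^2$ is small and $K^{2-2\mu}$ if it is large (Corollary 5.2).
- For $\eta=\epsilon=K^{-1/4}$ and $3/4<\mu\le7/8$, the required target size has order $K^{9/2}/m^4$ (Corollary 5.3).

## 2. Related Works

**Label shift.** Lipton et al. [5] detect closed set label shift by a two-sample test on predictions. Garg et al. [2] introduced OSLS. Later work estimates it under a density ratio model [3] or with an OOD reference [1, 4].

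**Distribution testing.** Paninski [6] studied uniformity testing. Closeness testing was settled for equal sample sizes in [7] and for unequal sizes in [8, 9]. Two works are closest to ours. Aliakbarpour et al. [10] test whether one sampled distribution is a mixture of two others, at the cost of closeness testing. Canonne et al. [11] determine, up to logarithms, the cost of tolerating a small deviation from which no samples are available. To our knowledge, the trade-off was not known when the contamination is both small and sampled.

**Techniques.** Our weights adapt those of [9, 11], and fitting the mixture weight follows [10]. The first three constructions in the lower bound are variants of [6, 7, 9]. Moment matching by duality is standard [12, 13]. The new ingredients are the one-sided test of Sec. 4.3 and two constructions that extend moment matching to the joint law of target and reference counts.

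## 3. Problem Setup

### 3.1. Sampling model

Let $P_1,\dots,P_K$ be the ID class distributions and $P_o$ the OOD distribution. The source label distribution $\mathbf c$ is uniform. The source and target input distributions are

$$P_s=\frac1K\sum_kP_k,\qquad P_t=(1-\alpha)\sum_k\pi_kP_k+\alpha P_o .$$

Thus $1-\alpha$ is the target ID ratio $\rho_t$ of [1]. We are given a classifier $f:\mathcal X\to\Delta^{K-1}$ and a detector $h:\mathcal X\to[0,1]$, where $1$ means ID. We observe $n\ge1$ draws from $P_t$, $m\ge0$ draws from $P_o$, and at least $n$ labeled source draws, all independent.

**Definition 3.1 (Detection).** A possibly randomized test is *valid at $\epsilon$* if, on every instance satisfying Assumption 3.2, it accepts with probability at least $2/3$ when $\boldsymbol\pi=\mathbf c$ and rejects with probability at least $2/3$ when $\|\boldsymbol\pi-\mathbf c\|_1\ge\epsilon$. Let $\epsilon_*$ be the infimum of the $\epsilon$ at which a valid test exists.

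The test may depend on $K,\eta,f,h$. Note that $\epsilon_*\le2$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 3.2. Assumptions

**Assumption 3.2.** For a known $\eta\in(0,1/3]$:

- **A.** $\alpha\le1/2$ and $\mu_0:=\mathbb E_{P_o}h\le\eta$.
- **B.** $\mathbb E_{P_k}[hf_k]\ge2/3$ and $\mathbb E_{P_s}[hf_k]\le2/K$ for every $k$.
- **C.** $\mathbb E_{P_k}h$ has the same value $\mu_1$ for every $k$.

Part C is the condition of [1, Sec. 4.4]. The second inequality in B is automatic when $f$ is the source posterior. We do not assume that $h$ is a posterior, and our lower bound is not claimed under that stronger assumption.

## 4. Proposed Method

### 4.1. Method Overview

All rates are expressed through

$$S=\frac{\sqrt K}{n},\qquad U=\eta^2+\eta\sqrt{\frac Kn}+\frac{\eta K}{n},$$

$$V_1=\frac{K\sqrt\eta}{n\sqrt m},\qquad V_2=\frac{\sqrt{KU}}{m},\qquad V=V_1+\min\{\eta,V_2\},$$

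with $V_1=V_2=\infty$ when $m=0$. Here $S$ is the closed set rate, $U$ is the cost of tolerating the leaked OOD mass, and $V$ is the cost of subtracting it.

From each input $x$, draw the symbol $k$ with probability $h(x)f_k(x)$, and the symbol "rejected" otherwise. Let $p,q,\nu\in\mathbb R_+^K$ be the probabilities of the symbols $1,\dots,K$ under $P_s,P_t,P_o$. Then

$$p_k\le2/K,\qquad \|p\|_1\ge2/3,\qquad\|\nu\|_1\le\eta,\qquad q\ge\alpha\nu .$$

For $a\in[0,1]$, define the residual $r_a=q-(1-a)p-a\nu$.

**Lemma 4.1.** *Under Assumption 3.2A–B, $\|r_a\|_1\ge\|\boldsymbol\pi-\mathbf c\|_1/12$ for all $a\in[0,1]$. If $\boldsymbol\pi=\mathbf c$, then $r_\alpha=0$.*

Both tests use an inner product $\langle v,v'\rangle_w=\sum_kw_kv_kv_k'$ with $0<w_k\le1$. In Secs. 4.2 and 4.3 we suppose that there are four independent batches $j=0,1,2,3$, each with $n$ source, $n$ target and $m$ reference inputs. Their empirical symbol frequencies are $\hat p^j,\hat q^j,\hat\nu^j$. All proofs are in Appendix A.

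### 4.2. Symmetric Test

Set $\sigma=1$ if $V_1+V_2\le U$, and $\sigma=0$ otherwise. Terms multiplied by $\sigma=0$ are omitted, so the reference is then unused. Put

$$D=S+\min\{U,V_1+V_2\},\qquad t_1=\frac\eta K+\frac1{\sqrt{nK}}+\frac1n,\qquad t_2=\frac\eta K+\frac1m .$$

**Algorithm 1.**

1. Compute $\hat b=\|\hat q^0\|_1/\max\{\|\hat p^0\|_1,2/3\}$ and $\hat u=\hat q^1-\hat b\hat p^1$.
2. Set $1/w_k=1+|\hat u_k|/t_1+\sigma\hat\nu^1_k/t_2$. Reject if $\sum_k1/w_k>C_1K$.
3. Let $\hat r_a^j=\hat q^j-(1-a)\hat p^j-\sigma a\hat\nu^j$ and $T(a)=\langle\hat r_a^2,\hat r_a^3\rangle_w$. Reject if $\min_{a\in[0,1]}T(a)>C_2D/K$. Otherwise accept.

**Theorem 4.2.** *There are absolute constants $C_1,C_2,C$ such that, if $n\ge\sqrt K$, Algorithm 1 is valid at every $\epsilon$ with $\epsilon^2\ge CD$. Assumption 3.2C is not needed.*

### 4.3. One-Sided Test

The term $V_2$ arises because the reference appears in both factors of $T(a)$. Removing it from one factor adds the bias $\langle r_a,a\nu\rangle_w$. If $a\le\alpha$, nonnegativity of the ID mass gives $r_a\ge-p$, so this bias is at least $-2\eta/K$. We obtain such an $a$ from the ratio estimator of [1, Sec. 4.4].

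**Algorithm 2.**

1. With $\tau=n^{-1/2}+\sqrt{\eta/m}$, compute
$$\hat\alpha=\frac{\|\hat p^0\|_1-\|\hat q^0\|_1}{\max\{\|\hat p^0\|_1-\|\hat\nu^0\|_1,\,1/3\}},\qquad a=\max\{\hat\alpha-C_3\tau,0\}.$$
2. Set $1/w_k=1+n\hat q_k^1$.
3. Compute $T=\langle\hat q^2-(1-a)\hat p^2-a\hat\nu^2,\ \hat q^3-(1-a)\hat p^3\rangle_w$. Reject if $T>C_4(S+V_1+\eta)/K$. Otherwise accept.

**Theorem 4.3.** *There are absolute constants $C_3,C_4,C$ such that, if $1\le m\le n$ and $\sqrt K\le n\le K$, Algorithm 2 is valid at every $\epsilon$ with $\epsilon^2\ge C(S+V_1+\eta)$.*

### 4.4. Overall Framework

Split the data into four batches and run the applicable algorithm with the better guarantee.

**Theorem 4.4 (Upper bound).** *Under Assumption 3.2, for all $K\ge2$, $n\ge1$ and $m\ge0$,*

$$\epsilon_*^2\lesssim S+\min\{U,V\}.$$

## 5. Optimality

### 5.1. Lower Bound

**Theorem 5.1 (Lower bound).** *There is an absolute $K_0$ such that, for all $K\ge K_0$, $n\ge1$, $m\ge0$ and $\eta\in(0,1/3]$,*

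$$\epsilon_*^2\gtrsim\min\Big\{1,\ S+\min\Big\{\frac U{\log^4K},\,V\Big\}\Big\}.$$

*Also $\epsilon_*^2\gtrsim\min\{\eta^2,\eta\sqrt K/m\}$. Both bounds hold even if $P_1,\dots,P_K$ are known, $f$ is the exact source posterior and makes no errors on ID inputs, and $h=1$ on every ID input.*

Thus $\epsilon_*^2\asymp\min\{1,S+V\}$ whenever $V\le U/\log^4K$.

A pseudo-OOD reference made from source inputs and independent noise can be simulated by the test. It therefore corresponds to $m=0$. In that case $\epsilon_*\gtrsim\eta$, however large the target sample is.

### 5.2. Sample Complexity

Let $n_*$ be the least $n$ at which a test valid at $\epsilon$ exists. Below, $m=\lceil K^\mu\rceil$ with $\mu$ fixed and $K\to\infty$. Implicit constants may depend on the fixed parameters.

**Corollary 5.2 (A jump in the exponent).** *There are absolute constants $c_0,C_0>0$ such that the following holds for fixed $\epsilon\in(0,c_0]$ and $\eta\in(0,1/3]$.*

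| Reference size | $\eta\le c_0\epsilon^2$ | $\eta\ge C_0\epsilon^2$ |
|---|---|---|
| $0<\mu\le1/2$ | $n_*\asymp K^{1-\mu/2}$ | $n_*\ge K^{1-o(1)}$, possibly infinite |
| $1/2<\mu\le2/3$ | $n_*\asymp K^{1-\mu/2}$ | $n_*\asymp K^{2-2\mu}$ |
| $2/3\le\mu\le1$ | $n_*\asymp K^{1-\mu/2}$ | $n_*\asymp K^{1-\mu/2}$ |

Improving the detector by a constant factor can therefore save a power of $K$ in target data.

**Corollary 5.3 (A fourth-power law).** *If $\eta=\epsilon=K^{-1/4}$ and $3/4<\mu\le7/8$, then $n_*\asymp K^{9/2}/m^4$.*

Across this range, $n_*$ falls from nearly $K/\epsilon^2$, the cost of learning a distribution on $K$ labels, to the closed set testing cost $\sqrt K/\epsilon^2$.

### 5.3. State-of-the-art Comparison

At the boundary of the parameter space, our upper bound reduces to the known rates of four neighbouring problems. Rates in the table are understood to be capped at a constant.

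| Case | Bound on $\epsilon_*^2$ | Earlier problem |
|---|---|---|
| $\eta\to0$ | $\sqrt K/n$ | Uniformity testing [6] |
| $m=0$ | $S+U$ | Tolerant testing, up to logarithms [11] |
| $\eta=1/3$, $m=n$ | $\sqrt K/n+K/n^{3/2}$ | Mixture testing [10] |
| $\eta=1/3$, $m\le n$ | $\sqrt K/m+K/(m\sqrt n)$ | Unequal-size closeness testing [8, 9] |

Choosing the better of the tolerant and closeness rates does not give the answer. For example, take $m=K^{3/5}$ and fixed $\eta\le c_0\epsilon^2$. Those rates require $K^{1-o(1)}$ and $K^{4/5}$ target samples respectively, whereas $n_*\asymp K^{7/10}$.

## 6. Conclusion

With an uncalibrated detector whose mean response is equal across ID classes, a reference of size independent of $K$ suffices to estimate the target ID ratio [1]. Detecting a change among the ID classes with polynomially fewer than $K$ target samples requires a reference that grows polynomially with $K$, for fixed leakage and small fixed shift. Under Assumption 3.2 we determined the trade-off up to constants, except for a factor $\log^4K$ in the term $U$. We have not determined the exact logarithmic dependence of that term.

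## Appendix A. Mathematical Proofs

The letter $C$ denotes absolute constants. Empirical frequencies from $N$ draws, with mean vector $v$, have covariance at most $\operatorname{diag}(v)/N$ in the semidefinite order.

### A.1. Proof of Lemma 4.1

Let $\mathbf M$ be the column-stochastic matrix giving the law of the symbol for each of the $K+1$ classes, with the OOD class paired with "rejected". Its diagonal entries are at least $2/3$, so $\|\mathbf Mv\|_1\ge\|v\|_1/3$ for every $v$.

Take $v=((1-\alpha)\boldsymbol\pi-(1-a)\mathbf c,\ \alpha-a)$. By the triangle inequality, $\|v\|_1\ge(1-\alpha)\|\boldsymbol\pi-\mathbf c\|_1$. The entries of $v$ sum to zero, so $\mathbf Mv=(r_a,-\sum_kr_{a,k})$. Hence $2\|r_a\|_1\ge\|\boldsymbol\pi-\mathbf c\|_1/6$. Under the null, $a=\alpha$ gives $v=0$. ∎

### A.2. Proof of Theorem 4.2

**Step 1: the weights.** Put $u=q-\hat bp$. The estimate $\hat b\le3/2$ is a Lipschitz function of two empirical frequencies, with population value $\|q\|_1/\|p\|_1$. Hence $\mathbb E|\sum_ku_k|\lesssim n^{-1/2}$. Given $\hat b$, the variable $\hat u_k$ has mean $u_k$ and variance at most

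$$\frac{q_k+\hat b^2p_k}{n}\lesssim\frac{|u_k|+1/K}{n}\le t_1|u_k|+t_1^2 .$$

Therefore $\mathbb E[|\hat u_k|\mid\hat b]\lesssim|u_k|+t_1$.

If $|u_k|>t_1$, then $w_k\le2t_1/|u_k|+\mathbf 1\{|\hat u_k-u_k|>|u_k|/2\}$. Chebyshev's inequality gives $\mathbb E[w_k\mid\hat b]\,|u_k|\lesssim t_1$, which is trivially true also when $|u_k|\le t_1$. When $\sigma=1$, the same argument gives $\mathbb E[w_k]\nu_k\lesssim t_2$. By Markov's inequality, with probability at least $0.95$,

$$\Big|\sum_ku_k\Big|\lesssim n^{-1/2},\qquad\sum_kw_k\nu_k|u_k|\lesssim\eta t_1,\qquad\|\nu\|_w^2\lesssim\eta t_2\ \ (\text{if }\sigma=1).\tag{1}$$

Under the null, $u=(1-\alpha-\hat b)p+\alpha\nu$, so $\|u\|_1\le|\sum_ku_k|+2\eta$. Thus $\mathbb E\|u\|_1\lesssim Kt_1$ and $\mathbb E\sum_k1/w_k\lesssim K$. Choose $C_1$ so that step 2 of the algorithm rejects a null instance with probability at most $0.05$. Whenever step 2 does not reject, Cauchy–Schwarz gives

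$$\|v\|_1^2\le C_1K\|v\|_w^2\quad\text{for all }v.\tag{2}$$

We work on (1) and (2) from now on.

**Step 2: the weighted size of the leakage.** Write $a\nu=u+\beta p-r_a$, where $\beta=\hat b-1+a$. Summing coordinates gives

$$|\beta|\lesssim\eta+n^{-1/2}+\|r_a\|_1\lesssim Kt_1+\sqrt K\|r_a\|_w .$$

Take the inner product of the same identity with $a\nu$. Using (1), $\langle\nu,p\rangle_w\le2\eta/K$ and $\eta/\sqrt K\le\sqrt{\eta t_1}$, we get

$$\|a\nu\|_w^2\le C\eta t_1+C\sqrt{\eta t_1}\,\|r_a\|_w+\|a\nu\|_w\|r_a\|_w .$$

Since $\eta t_1=U/K$, it follows that

$$\|a\nu\|_w\lesssim\sqrt{U/K}+\|r_a\|_w\quad\text{for all }a\in[0,1].\tag{3}$$

**Step 3: the noise.** Condition on batches 0 and 1. For $v\in\{p,q,\nu\}$, let $e_v^j=\hat v^j-v$ and $N_v=\|v\|_w/n_v$, where $n_p=n_q=n$ and $n_\nu=m$. Let $\Pi$ be the $w$-orthogonal projection onto $\operatorname{span}(p,q,\nu)$. The covariance bound gives, for $j=2,3$,

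$$\mathbb E\langle e_v^2,e_{v'}^3\rangle_w^2\le\sum_k\frac{w_k^2v_kv_k'}{n_vn_{v'}}\le N_vN_{v'},\qquad\mathbb E\|\Pi e_v^j\|_w^2\le3\max_k\frac{w_kv_k}{n_v}\le3N_v .$$

Let $\bar r_a=q-(1-a)p-\sigma a\nu$, which lies in that span. Apply Markov's inequality to these finitely many variables and expand $T(a)$. With probability at least $0.95$, simultaneously for all $a$,

$$\big|T(a)-\|\bar r_a\|_w^2\big|\le\tfrac14\|\bar r_a\|_w^2+C(N_p+N_q+\sigma a^2N_\nu).$$

Moreover,

$$N_p+N_q+\sigma a^2N_\nu\le\frac{2\|p\|_w+\|\bar r_a\|_w}{n}+\sigma\|a\nu\|_w\Big(\frac1n+\frac1m\Big).$$

We have $\|p\|_w/n\lesssim S/K$ and $n^{-2}\le S/K$. If $\sigma=1$, then (1) and (3) give

$$\frac{\|a\nu\|_w}{n}\lesssim\frac{S+V_1}{K},\qquad\frac{\|a\nu\|_w}{m}\lesssim\frac{V_2}{K}+\frac{\|r_a\|_w}{m}.$$

In that case $V_2\le U$, which implies $m^{-2}\le V_2/K$. Applying the AM–GM inequality to the terms linear in $\|\bar r_a\|_w$ yields

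$$\big|T(a)-\|\bar r_a\|_w^2\big|\le\tfrac12\|\bar r_a\|_w^2+CD/K.\tag{4}$$

**Step 4: the two hypotheses.** Under the null, $\bar r_\alpha=0$ if $\sigma=1$. If $\sigma=0$, then $\|\bar r_\alpha\|_w^2=\|\alpha\nu\|_w^2\lesssim U/K$ by (3). In both cases $T(\alpha)\lesssim D/K$, which fixes $C_2$.

Under the alternative, Lemma 4.1 gives $\|\bar r_a\|_1\ge\epsilon/12-(1-\sigma)\eta\ge\epsilon/24$, because $\eta^2\le D$ when $\sigma=0$. By (2) and (4), $\min_aT(a)>C_2D/K$ once $\epsilon^2/D$ is large enough. Each error probability is at most $0.15$. ∎

### A.3. Proof of Theorem 4.3

By Assumption 3.2C, $\|p\|_1-\|q\|_1=\alpha(\mu_1-\mu_0)$. Also $\mu_1-\mu_0\ge1/3$ and $\operatorname{Var}\|\hat\nu^0\|_1\le\eta/m$. Hence $\mathbb E|\hat\alpha-\alpha|\lesssim\tau$. Choose $C_3$ so that, with probability at least $0.95$,

$$0\le a\le\alpha,\qquad e:=\alpha-a\lesssim\tau .$$

The weights satisfy $\sum_k1/w_k\le K+n\le2K$. For $B\sim\operatorname{Bin}(n,s)$ we have $\mathbb E(1+B)^{-1}\le1/(ns)$ and $\mathbb E(1+B)^{-2}\le2/(ns)^2$. Put $y=p+q$. Since $p_k\le2/n$, with probability at least $0.95$,

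$$\sum_kw_k\nu_ky_k\lesssim\frac\eta n,\qquad\sum_kw_k^2\nu_ky_k^2\lesssim\frac\eta{n^2}.\tag{5}$$

In particular $\alpha\|\nu\|_w^2\lesssim\eta/n$. Condition on batches 0 and 1, and suppose both events hold.

Write $r=r_a$ and $s=q-(1-a)p=r+a\nu$. Then $\mathbb ET=\|r\|_w^2+\langle r,a\nu\rangle_w$, and

$$\operatorname{Var}T\le\sum_kw_k^2\Big[\Big(s_k^2+\frac{y_k}n\Big)\Big(\frac{y_k}n+\frac{\nu_k}m\Big)+r_k^2\frac{y_k}n\Big].$$

By $|s_k|\le y_k$ and (5), the terms containing $\nu_k/m$ total $O(\eta/(n^2m))=O(V_1^2/K^2)$. For the others, use $s_k^2\le2r_k^2+2\nu_ky_k$ and $m\le n$. With $N=\|y\|_w/n$, this gives

$$\operatorname{Var}T\lesssim\frac{V_1^2}{K^2}+\|r\|_w^2N+N^2,$$

$$N\le\frac{2\|p\|_w+\|a\nu\|_w+\|r\|_w}{n}\lesssim\frac{S+V_1}K+\frac{\|r\|_w}n .$$

Chebyshev's inequality, AM–GM and $n^{-2}\le S/K$ show that, with probability at least $0.95$,

$$|T-\mathbb ET|\le\tfrac12\|r\|_w^2+C(S+V_1)/K .$$

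Under the null, $r=e(\nu-p)$. We have $e,a\le\alpha$, $e\lesssim m^{-1/2}$ and $e^2\lesssim1/n+\eta$. Hence both $\|r\|_w^2$ and $\langle r,a\nu\rangle_w$ are at most

$$C\Big(e\alpha\|\nu\|_w^2+\frac{e^2}K\Big)\lesssim\frac{V_1+S+\eta}K .$$

This fixes $C_4$.

Under the alternative, $r=(q-\alpha\nu)+e\nu-(1-a)p\ge-p$, so $\langle r,a\nu\rangle_w\ge-2\eta/K$. Lemma 4.1 and Cauchy–Schwarz give $\|r\|_w^2\ge\epsilon^2/(288K)$. The test therefore rejects once $\epsilon^2/(S+V_1+\eta)$ is large enough. ∎

### A.4. Proof of Theorem 4.4

We have $U\le2\eta+2\eta K/n$ and $U\le K$. These bounds and the definitions imply

$$V\gtrsim U\ \ (m\le3),\qquad V_2\lesssim S+V_1\ \ (m\ge n),\qquad U\le3\eta\ \ (n\ge K).\tag{6}$$

Use batches of sizes $\lfloor n/4\rfloor$ and $\lfloor m/4\rfloor$. If the first is below $\sqrt K$, then $S\gtrsim1$ and the claim is trivial. If the second is zero, use Theorem 4.2 and the first part of (6).

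Otherwise splitting changes every rate by at most a constant factor, so let $n,m$ denote the batch sizes. If $m\ge n$ or $n\ge K$, Theorem 4.2 suffices by (6). In the remaining case, take the better of Theorems 4.2 and 4.3. ∎

### A.5. Proof of Theorem 5.1

Extra data can only help, so by (6) we may assume $m\ge1$.

**Step 1: reduction to one coordinate.** Take $\mathcal X=\{1,\dots,K,\bot\}$ and $P_k=\delta_k$. Let $f(k)$ be the $k$th unit vector, $f(\bot)=\mathbf c$, $h(k)=1$ and $h(\bot)=0$. Assumptions 3.2B–C hold. Put

$$\lambda=\frac{400n}K,\qquad\gamma=\frac mn,\qquad\Phi(x,z)=\operatorname{Poi}(\lambda+x)\otimes\operatorname{Poi}(\gamma z).$$

The two Poisson variables will be the target and reference counts of one class. Here $z$ is its OOD intensity and $d=x-z$ is its ID shift.

**Lemma A.1.** *Let $\mathcal N,\mathcal A$ be laws of $(x,z)$. Suppose that under both,*

$$z\ge0,\qquad d\ge-\lambda,\qquad\mathbb Ez\le\eta n/K,\qquad\mathbb E|d|\le n/K .$$

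*Suppose that $d=0$ under $\mathcal N$, and that each of $d=\theta$ and $d=-\theta$ has probability at least $1/4$ under $\mathcal A$. Write $\mathbb P_{\mathcal N},\mathbb P_{\mathcal A}$ for the corresponding mixtures of $\Phi$. If $K\ge K_0$ and $\chi^2(\mathbb P_{\mathcal A}\|\mathbb P_{\mathcal N})\le1/(100K)$, then $\epsilon_*\ge\theta/(4\lambda)$.*

*Proof.* Draw $(x_k,z_k)$ independently from either law, and define the measures

$$\iota=\sum_k(\lambda+d_k)\delta_k,\qquad\zeta=\sum_kz_k\delta_k+100n\,\delta_\bot .$$

Writing $|\cdot|$ for total mass, set $\boldsymbol\pi=\iota/|\iota|$, $P_o=\zeta/|\zeta|$ and $\alpha=|\zeta|/(|\iota|+|\zeta|)$.

With probability at least $0.98$, we have $\sum_kz_k\le100\eta n$ and $\sum_k|d_k|\le100n$. Then $\mu_0\le\eta$, $300n\le|\iota|\le500n$ and $\alpha\le1/2$. Under $\mathcal N$ we have $\boldsymbol\pi=\mathbf c$. Under $\mathcal A$, each of the values $\pm\theta$ occurs at least $K/5$ times with probability at least $0.99$. With $\bar d$ the average of the $d_k$, this gives

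$$\|\boldsymbol\pi-\mathbf c\|_1=\frac{\sum_k|d_k-\bar d|}{|\iota|}\ge\frac{2\theta K/5}{500n}\ge\frac\theta{4\lambda}.$$

Now observe Poisson samples with intensities $\iota+\zeta$ and $\gamma\zeta$. With probability at least $0.99$ they contain at least $n$ and $m$ points, and subsampling then gives the data of Sec. 3.1. The source data and the counts at $\bot$ have fixed laws.

A test valid at $\theta/(4\lambda)$ would therefore distinguish $\mathbb P_{\mathcal N}^{\otimes K}$ from $\mathbb P_{\mathcal A}^{\otimes K}$ with total error at most $2/3+0.1$. But their total variation distance is at most $\frac12\sqrt{e^{1/100}-1}<0.06$, a contradiction. ∎

Below, $\kappa>0$ is a sufficiently small absolute constant.

**Step 2: two direct constructions.** The equal mixture of $\operatorname{Poi}(b\pm s)$ has $\chi^2$-divergence $\cosh(s^2/b)-1$ from $\operatorname{Poi}(b)$.

First let $\mathcal N=\delta_{(0,0)}$, let $\mathcal A$ be uniform on $(\pm\theta,0)$, and take $\theta^2=\kappa\min\{\lambda^2,\lambda/\sqrt K\}$. Lemma A.1 gives

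$$\epsilon_*^2\gtrsim\min\{1,S\}.\tag{7}$$

Next put $R=\eta n/K$. Let $\mathcal N=\delta_{(R,R)}$, let $\mathcal A$ be uniform on $(R,R\pm\theta)$, and take $\theta^2=\kappa\min\{R^2,R/(\gamma\sqrt K)\}$. This gives the second claim of the theorem:

$$\epsilon_*^2\gtrsim\min\{\eta^2,\eta\sqrt K/m\}.\tag{8}$$

**Step 3: a Hilbert space bound.** For $R>0$, let $\|\cdot\|$ be the $\ell^2$ norm on pairs of counts with weight $1/\Phi(R,R)$. Extend $\operatorname{Poi}(s)_j=e^{-s}s^j/j!$ to complex $s$. Direct summation gives

$$\|\Phi(x,z)\|^2=\exp\Big(\frac{|x-R|^2}{r_x^2}+\frac{|z-R|^2}{r_z^2}\Big),\qquad r_x^2=\lambda+R,\quad r_z^2=\frac R\gamma .$$

Thus $\Phi$ is an entire function with values in this Hilbert space. Cauchy's estimates give

$$\|\partial_x^i\partial_z^j\Phi\|\lesssim r_x^{-i}r_z^{-j}\quad\text{for }i+j\le2,\ \ |x-R|\le5r_x,\ \ |z-R|\le5r_z.\tag{9}$$

If $\mathcal N$ has mass at least $\phi$ at $(R,R)$, then

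$$\chi^2(\mathbb P_{\mathcal A}\|\mathbb P_{\mathcal N})\le\phi^{-1}\|\mathbb P_{\mathcal A}-\mathbb P_{\mathcal N}\|^2.\tag{10}$$

For a function $G$ of one variable, write $\Delta G=\frac14[G(\theta)+G(-\theta)-2G(0)]$.

**Step 4: a large reference.** We claim that

$$m\ge n\quad\Longrightarrow\quad\epsilon_*^2\gtrsim\min\{1,V_1\}.\tag{11}$$

Put $R=1/\gamma\le1$ and $\phi=\eta m/K$. If $\phi>1/2$, then $V_1\le S$ and (7) applies.

Otherwise let $\mathcal N=\phi\delta_{(R,R)}+(1-\phi)\delta_{(0,0)}$. Obtain $\mathcal A$ by moving mass $1/4$ from the origin to each of $(\pm\theta,0)$, with $\theta^2=\kappa\min\{\lambda^2,R\sqrt{\phi/K}\}$. Here $r_z=R$ and $R,\theta\le\sqrt R\le r_x$. By (9), $\|\Delta\Phi(\cdot,0)\|\lesssim\theta^2/R$, so (10) gives $\chi^2\lesssim\kappa^2/K$. Since $R\sqrt{\phi/K}/\lambda^2\asymp V_1$, Lemma A.1 proves (11).

**Step 5: extrapolation from positive intensities.** The next lemma lets OOD mass, which is nonnegative, imitate a shift of both signs.

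**Lemma A.2.** *Let $L\ge2$ be an integer, $R>0$ and $b=R/L^2$. If $\theta/b$ is below an absolute constant, there is a finite signed measure $\xi$ on $[b,R]$ such that*

$$\int x^2\,d|\xi|\lesssim\theta^2,\qquad\int G\,d\xi=\Delta G\quad\text{for all polynomials }G\text{ of degree at most }L.$$

*Proof.* Apply the Hahn–Banach and Riesz theorems to the subspace $\{G/x^2\}$ of $C[b,R]$. It suffices to show that $|G(x)|\le x^2$ on $[b,R]$ implies $|\Delta G|\lesssim\theta^2$.

Bernstein's lemma states that a polynomial of degree $\ell$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|y\pm\sqrt{y^2-1}|^\ell$ at any complex $y$. After mapping $[b,R]$ to $[-1,1]$, the disc $|x|\le b$ lies within $O(L^{-2})$ of $-1$. So for a polynomial of degree at most $3L$, the supremum on this disc is at most a constant times the supremum on $[b,R]$.

Define $F$ by

$$F(R\sin^2t)=\Big(\frac{\sin Lt}{L\sin t}\Big)^4 .$$

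It is a polynomial of degree $2L-2$, with $F(0)=1$ and $|F(x)|\le(b/x)^2$ on $[b,R]$. On the disc we therefore have $|F|\lesssim1$ and $|FG|\lesssim b^2$. By Schwarz's lemma, $|F|\ge1/2$ on a disc $|x|\le c_1b$, with $c_1>0$ absolute. There $|G|\lesssim b^2$. Cauchy's estimate gives $|G''|\lesssim1$ on $|x|\le c_1b/2$, which proves the claim. ∎

**Step 6: hiding the shift from both samples.** Put

$$R=\max\{1,\sqrt\lambda\},\qquad\phi=\frac{\eta n}{2KR},\qquad L=\lceil\log_2K\rceil .$$

In this step assume $\phi\le1/4$ and $\gamma R\le1$. Then $R\le\min\{r_x,r_z\}$ and $U\asymp\phi R^2/\lambda^2$. We require

$$\theta^2\le\kappa\min\{\lambda^2,\ \phi R^2/L^4\},\tag{12}$$

so Lemma A.2 supplies $\xi$. Note that $\int d\xi=0$.

For a function $M\ge1$, let $B=M|\xi|$ and $g=d\xi/dB$, so that $|g|\le1/M$. Define two laws.

- Under $\mathcal N$, we have $z=x$, and $x$ has law $\phi\delta_R+B+\xi$, with the remaining mass at $0$.
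- Under $\mathcal A$, there is mass $\phi$ at $(R,R)$, mass $1/4$ at each of $(\pm\theta,0)$, and the image of $B$ under $x\mapsto(x,z(x))$. The remaining mass is at the origin.

We use two versions.

- **Version I:** $M=1$ and $z(x)=x$.
- **Version II:** $M(x)=1+x/\lambda$ and $z(x)=x(1+g(x))$. Here we also require $\theta^2\le\kappa\eta\lambda^2$.

Both versions match the moments of $x$ up to order $L$. Version II also matches $\mathbb E[zG(x)]$ for every $G$.

*Admissibility.* The total mass of $B$ is $O(\theta^2/b^2+\theta^2/(b\lambda))=O(\kappa)$, so both laws are probability measures. Next,

$$\int x\,d|\xi|\lesssim\theta^2/b\le\kappa\phi R,$$

and in Version II,

$$\lambda^{-1}\int x^2\,d|\xi|\lesssim\kappa\eta\lambda\lesssim\kappa\phi R .$$

Thus $\int x\,dB\le\phi R/2$. Since $0\le z(x)\le2x$ and $B+\xi\le2B$, both laws have $\mathbb Ez\le2\phi R=\eta n/K$. In Version II, $|x-z(x)|\le x/M(x)\le\lambda$, so $d\ge-\lambda$. Finally, $\mathbb E|d|\le\theta+\int x\,d|\xi|\le n/K$.

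*The difference of the mixtures.* By construction,

$$\mathbb P_{\mathcal A}-\mathbb P_{\mathcal N}=\Delta\Phi(\cdot,0)+\int[\Phi(x,z(x))-\Phi(x,x)]\,dB-\int\Phi(x,x)\,d\xi .$$

Set $\Psi(x)=\Phi(x,x)$ in Version I, and $\Psi(x)=\Phi(x,x)-x\,\partial_z\Phi(x,x)$ in Version II. Taylor expansion in $z$ gives

$$\mathbb P_{\mathcal A}-\mathbb P_{\mathcal N}=\Delta\Phi(\cdot,0)-\int\Psi\,d\xi+E .$$

Here $E=0$ in Version I. In Version II, (9) gives

$$\|E\|\lesssim r_z^{-2}\int x^2g^2\,dB\le r_z^{-2}\int x^2\,d|\xi|\lesssim\theta^2/r_z^2 .$$

By (9), $\|\Psi\|\lesssim1$ on the disc $|x|\le4R$. For $|x|\le R$, its Taylor remainder at $0$ after degree $L$ therefore has norm $O(4^{-L}|x|^2/R^2)$. Lemma A.2 yields

$$\Big\|\int\Psi\,d\xi-\Delta\Psi\Big\|\lesssim K^{-2}\theta^2/R^2 .$$

By (12), this error contributes only $O(\kappa^2/K^4)$ to (10). It remains to bound $\Delta H$, where $H(x)=\Phi(x,0)-\Psi(x)$.

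*Version I.* We use this version when $\lambda\le1$, so that $R=1$. By (9), $\|H\|\lesssim1/r_z$ on $|x|\le4$. Cauchy's estimate gives $\|\Delta H\|\lesssim\theta^2/r_z$. Hence

$$\chi^2\lesssim\frac{\theta^4\gamma}{\phi}+\frac{\kappa^2}{K^4}.$$

Take the largest $\theta$ satisfying (12) and $\theta^2\le\kappa\sqrt{\phi/(\gamma K)}$. Since $\sqrt{\phi/(\gamma K)}\asymp\lambda^2V_1$, Lemma A.1 gives

$$\epsilon_*^2\gtrsim\min\{1,\ U/L^4,\ V_1\}.\tag{13}$$

*Version II.* Now $\Psi(x)$ is the first-order Taylor approximation of $\Phi(x,0)$ about $z=x$. Thus $\|H(x)\|\lesssim x^2/r_z^2$ for real $|x|\le\theta$, and

$$\chi^2\lesssim\frac{\theta^4\gamma^2}{\phi R^2}+\frac{\kappa^2}{K^4}.$$

Take the largest $\theta$ satisfying (12), $\theta^2\le\kappa\eta\lambda^2$ and $\theta^2\le\kappa(R/\gamma)\sqrt{\phi/K}$. Since $(R/\gamma)\sqrt{\phi/K}\asymp\lambda^2V_2$, Lemma A.1 gives

$$\epsilon_*^2\gtrsim\min\{U/L^4,\ \eta,\ V_2\}.\tag{14}$$

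**Step 7: the remaining parameters.** Keep $R,\phi,L$ as in Step 6. We first extend (14) to all parameters.

- If $\phi>1/4$, then $U\asymp\eta^2$, and (14) follows from (8).
- If $\phi\le1/4$, $\gamma R>1$ and $\lambda\ge1$, then $U\lesssim K/n$ and $m\gtrsim\sqrt{nK}$. Thus $V_2\lesssim S$, and (14) follows from (7).
- If $\gamma R>1$ and $\lambda<1$, then $m>n$ and $U\asymp\eta K/n$. Thus $V_2\lesssim V_1$, and (14) follows from (11).

Next we extend (13).

- If $m\ge n$, it follows from (11).
- If $m<n$ and $\lambda\le1$, the assumptions of Step 6 hold.
- If $m<n$ and $\lambda>1$, then $U\lesssim\eta$ and $V_1\le V_2$, so it follows from (14).

Finally,

$$\min\{U/L^4,V\}\le\min\{U/L^4,V_1\}+\min\{U/L^4,\eta,V_2\}.$$

Combining (7), (13) and (14) proves the theorem. ∎

### A.6. Proof of Corollaries 5.2 and 5.3

Let $A$ be a large constant, which may depend on the fixed parameters. Sample sizes are rounded to integers.

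**Corollary 5.2.** At $n=AK^{1-\mu/2}$ we have $S+V_1=O(1/A)$. If $\eta\le c_0\epsilon^2$, Theorem 4.4 then gives a valid test. If $\mu>1/2$ and also $n\ge AK^{2-2\mu}$, then $V_2=O(A^{-1/2})+o(1)$, so a valid test exists for every $\eta$.

At $n=K^{1-\mu/2}/A$ we have $V_1\ge1$ and $U/\log^4K\to\infty$. Theorem 5.1 then excludes a valid test when $\epsilon\le c_0$.

For $1/2<\mu\le2/3$ and $n=K^{2-2\mu}/A$, we have $V_2\ge\eta$ and $U/\log^4K\to\infty$. Hence $\epsilon_*^2\gtrsim\eta$, which excludes a valid test when $\eta\ge C_0\epsilon^2$. The entry for $\mu\le1/2$ follows by monotonicity in $m$.

**Corollary 5.3.** Take $n=sK^{9/2}/m^4$ with $s>0$ fixed. Then $n\gtrsim sK$, and $n$ is polynomially smaller than $K^{3/2}$.

For $s=A$, we have $S+V_1\lesssim\epsilon^2/A$ and $U\asymp\eta\sqrt{K/n}$, so $V_2\lesssim A^{-1/4}\epsilon^2$. Theorem 4.4 gives a valid test.

For $s=1/A$, we have $V_2\gtrsim A^{1/4}\epsilon^2$, while $\eta/\epsilon^2$ and $U/(\epsilon^2\log^4K)$ both tend to infinity. Theorem 5.1 excludes a valid test. ∎
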